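\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rk}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Aall}{\mc{A}_{\rm all}}
\newcommand{\Asep}{\mc{A}_{\rm sep}}
\newcommand{\LS}{L_{\rm SRL}}
\allowdisplaybreaks

\begin{document}
\title{Throughput and Key Cost of Covert Communication with Entangled Codewords}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study covert transmission of classical messages over finite-dimensional memoryless quantum channels, with codewords that may be entangled across all $n$ channel uses. Covertness is measured by relative entropy, with any budget $\delta_n\in o(n)\cap\omega((\log n)^2/n)$. For every such channel we determine the region of achievable message and secret key lengths on the scale $\sqrt{n\delta_n}$. The formula is multi-letter, but its covertness constraint involves only single-use marginals. We then prove that entangled inputs help. For every $\Gamma>1$ there is a channel on which separable codewords spend at least $\Gamma$ key bits per message bit, while codewords entangled in pairs achieve $\Gamma$ times the separable covert capacity with no key. We also show that no fixed number of letters determines the region, even for classical-quantum channels with three inputs. Finally, suppose that the innocent state is pure, that the adversary's output moves at least linearly with the weight of the input outside that state, and that the receiver's output can leave the support of his innocent output. Then the optimal throughput is asymptotic to an explicit single-letter constant times $\sqrt{n\delta_n}\log(n/\delta_n)$, and neither entanglement nor a key increases this constant.
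\end{abstract}

\section{Introduction}
Encryption hides what a message says. Covert communication hides the fact that it was sent. Alice has a noisy channel to a receiver Bob and an adversary Willie, and she feeds it a fixed \emph{innocent} input when she is silent. When she transmits, Bob must decode reliably, while Willie's $n$ outputs must stay within relative entropy $\delta_n$ of those produced by silence. Typically she can send on the order of $\sqrt{n\delta_n}$ bits. This \emph{square root law} (SRL) was found for Gaussian channels in \cite{bgt}. For discrete memoryless channels, the optimal constant is given in \cite{bloch,wwz}, and the length of the secret key that Alice and Bob must share is studied in \cite{bloch,bsw}.

Bullock, Sheikholeslami, Tahmasbi, Macdonald, Guha, and Bash \cite{source} treat classical-quantum channels, in which every codeword is a tensor product of states from a fixed finite alphabet. Under support and non-redundancy assumptions, they find single-letter formulas for the covert capacity $\LS$, also obtained by Wang \cite{wang}, and for the key requirement $J_{\rm SRL}$ at capacity. Their converse for $J_{\rm SRL}$ assumes that the input statistics of the code converge to a given optimizer. They leave open whether covert communication can benefit from inputs that are entangled across channel uses, and Wang points out that the converse argument does not readily extend to such inputs. Related work considers bosonic channels \cite{gbb}, entanglement shared between Alice and Bob \cite{gbb,zbp}, covert transmission of quantum information \cite{abrb,kbp}, and conditions for positive covert rates \cite{zwa}. To our knowledge, none of it answers this question or gives the covert capacity of a general finite-dimensional channel.

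We drop the product structure, the finite alphabet, and the support and non-redundancy assumptions. Our results, all for finite-dimensional memoryless channels and vanishing average error probability, are as follows.
\begin{enumerate}[label=(\Alph*)]
\item Theorems \ref{thm:ach} and \ref{thm:conv} give the entire throughput--key region of every channel on the scale $\sqrt{n\delta_n}$, as a multi-letter formula. In the model of \cite{source}, they yield $\LS$ and $J_{\rm SRL}$ with no convergence assumption.
\item Theorem \ref{thm:gain} answers the question of \cite{source}. There are channels on which entanglement between pairs of inputs multiplies the covert capacity by any prescribed factor. On the same channels it removes the need for a key, although separable codewords need one at every positive throughput.
\item Theorem \ref{thm:long} shows that the formula cannot be truncated. For every $r$ there is a three-input classical-quantum channel on which keyless covert communication at positive throughput is possible, but not if Alice's private randomness correlates only groups of at most $r$ inputs.
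\item Theorem \ref{thm:log} gives the exact constant of the square root-log law for entangled codewords, assuming a pure innocent state and a sensitivity condition on Willie's channel. It closes the gap between the two bounds on this constant in \cite{source}.
\end{enumerate}

The main step in (A) is to scatter the parts of each entangled signal over a long frame, in the spirit of pulse-position modulation \cite{ppm}. This preserves the relative entropy of the signal from Bob's innocent state, the quantity that also governs capacity per unit cost \cite{dpw}. To leading order, however, Willie sees only the single-use marginals. Result (B) starts from Hastings' counterexample to additivity \cite{hastings}, in the form given in \cite{asw}; see \cite{jwang} for recent, larger violations. The additional ingredient is a contraction inequality that holds with separable quantum side information. We tensorize it by comparison with an erasure channel, a method taken from \cite{samorodnitsky,pw,hrs}. Result (C) uses parity preprocessing, as did Tikku, Berta, and Renes \cite{tbr} for two-letter nonadditivity of classical-quantum wiretap channels (see also \cite{hs}). Analogous unbounded-length phenomena are known for the quantum and private capacities \cite{cubitt,es}.

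Section \ref{sec:pre} contains the model and the lemmas, and Section \ref{sec:srl} proves (A). Section \ref{sec:gain} proves (B) and (C). Section \ref{sec:special} treats the single-letter cases, including (D), and Section \ref{sec:disc} lists what remains open. The lemmas are proved in the appendices.

\section{Prerequisites}\label{sec:pre}

\subsection{Notation}
Hilbert spaces are finite-dimensional, logarithms are natural, and $[r]=\{1,\ldots,r\}$. For a state $\rho$ and an operator $\omega\succeq0$, the relative entropy is $D(\rho\|\omega)=\Tr[\rho(\log\rho-\log\omega)]$ if $\supp\rho\subseteq\supp\omega$, and $+\infty$ otherwise. We write $\|\cdot\|_p$ for the Schatten norms, $\mathsf X$ and $\mathsf Z$ for the Pauli matrices, and $\phi_T$ for the marginal of a state $\phi$ on a set $T$ of systems.

For $\omega\succ0$, the derivative of the logarithm at $\omega$ is
\begin{align}
\mc J_\omega(X)=\int_0^\infty(\omega+s)^{-1}X(\omega+s)^{-1}\,ds .\label{eq:J}
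\end{align}
It defines the Bogoliubov--Kubo--Mori inner product $\langle X,Y\rangle_\omega=\Tr[X\mc J_\omega(Y)]$ on Hermitian operators. In an eigenbasis of $\omega$, with eigenvalues $\lambda_i$,
\begin{align}
\eta_\omega(X)\triangleq\langle X,X\rangle_\omega=\sum_{i,j}|X_{ij}|^2\,\frac{\log\lambda_i-\log\lambda_j}{\lambda_i-\lambda_j},\label{eq:eta}
\end{align}
where the quotient is $1/\lambda_i$ if $\lambda_i=\lambda_j$.

\subsection{Channel Model}
Alice makes $n$ uses of a channel $\mc N_{A\to BW}$ with marginals $\mc N_B$ and $\mc N_W$. Her innocent state $\phi_0$ produces $\sigma_0=\mc N_B(\phi_0)$ and $\rho_0=\mc N_W(\phi_0)$. For a state $\phi$ on $r$ inputs, put $\sigma(\phi)=\mc N_B^{\otimes r}(\phi)$, $\rho(\phi)=\mc N_W^{\otimes r}(\phi)$, and
\begin{align*}
D_B(\phi)=D\big(\sigma(\phi)\|\sigma_0^{\otimes r}\big),\qquad D_W(\phi)=D\big(\rho(\phi)\|\rho_0^{\otimes r}\big).
\end{align*}
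The $i$th marginal of $\rho(\phi)$ is denoted by $\rho_i(\phi)$.

Let $\Pi_W$ project onto $\supp\rho_0$, and let $\mc H_0=\ker\mc N_W^\dagger(I-\Pi_W)$. Then $D_W(\phi)<\infty$ exactly when $\phi$ is supported on $\mc H_0^{\otimes r}$, so every codeword of a covert code has such support. We therefore replace $\mc H_A$ by $\mc H_0$ and $\mc H_W$ by $\supp\rho_0$. Thus, without loss of generality, $\rho_0\succ0$ throughout. We abbreviate $\eta=\eta_{\rho_0}$. The quantity $\eta(\rho\|\rho_0)$ of \cite{source} is our $\eta(\rho-\rho_0)$.

The next definition lets us treat several kinds of encoders at once.

\begin{defn}[Input class]
An input class $\mc A$ is a collection of states on the spaces $\mc H_A^{\otimes r}$, $r\geq1$, that contains $\phi_0$ and is closed under tensor products and permutations of the inputs.
\end{defn}

We use the class $\Aall$ of all states, the class $\Asep$ of mixtures of product states, and the class $\mc A_r$ of states that factor over groups of at most $r$ inputs. These contain mixed states, so they allow Alice unlimited private randomness. The model of \cite{source} is the class $\mc A_{\rm det}$ of tensor products of states from a finite alphabet that includes $\phi_0$.

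\subsection{Reliability and Covertness Criteria}
A code consists of codewords $\phi(m,k)\in\mc A$ on $n$ inputs, indexed by a message $m\in[M]$ and a key $k\in[K]$, and a measurement $\{\Lambda_{m,k}\}_m$ for each $k$. The message and key are independent and uniform. Bob's error probability and Willie's state are
\begin{align*}
P_{\rm e}=1-\frac1{MK}\sum_{m,k}\Tr\big[\Lambda_{m,k}\,\sigma(\phi(m,k))\big],\qquad \bar\rho^n=\frac1{MK}\sum_{m,k}\rho(\phi(m,k)).
\end{align*}
Throughout, we fix a covertness budget $\delta_n$ and a scale $u_n$ with
\begin{align}
\delta_n\in o(n)\cap\omega\big((\log n)^2/n\big),\qquad u_n\triangleq\sqrt{n\delta_n}.\label{eq:budget}
\end{align}
A sequence of codes is \emph{reliable} if $P_{\rm e}\to0$, and \emph{covert} if $D(\bar\rho^n\|\rho_0^{\otimes n})\leq\delta_n$ for all large $n$. When $\delta_n\to0$, Pinsker's inequality shows that no measurement gives Willie a non-vanishing advantage over guessing.

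\begin{defn}[Throughput--key region]
A pair $(L,J)\in[0,\infty)^2$ is achievable with $\mc A$ if some reliable and covert sequence of codes with codewords in $\mc A$ satisfies
\begin{align*}
\liminf_{n\to\infty}\frac{\log M}{u_n}\geq L,\qquad\limsup_{n\to\infty}\frac{\log K}{u_n}\leq J.
\end{align*}
The closure of the set of achievable pairs is $\mc C(\mc A)$. The covert capacity $\LS(\mc A)\in[0,\infty]$ is the supremum of $L$ over $\mc C(\mc A)$.
\end{defn}

\subsection{Signal Sets and the Covert State}\label{sec:signals}
\begin{defn}[Signal set]
A signal set in $\mc A$ of length $r$ is a finite list $S=\{(c_x,\phi_x)\}$ of intensities $c_x>0$ and states $\phi_x\in\mc A$ on $r$ inputs. Define
\begin{align*}
b(S)=\sum_xc_xD_B(\phi_x),\qquad w(S)=\sum_xc_xD_W(\phi_x),\qquad\Delta(S)=\sum_xc_x\sum_{i=1}^r\big(\rho_i(\phi_x)-\rho_0\big).
\end{align*}
We call $S$ \emph{feasible} if $\eta(\Delta(S))\leq2$.
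\end{defn}

Here $w(S)$ is finite, while $b(S)$ may be infinite.

We transmit signals in \emph{frames} of $\ell\geq r$ channel uses. For an injection $\iota:[r]\to[\ell]$, the \emph{letter} $v=(x,\iota)$ is the input that has the $i$th system of $\phi_x$ at position $\iota(i)$ and $\phi_0$ at every other position. Its outputs are $\sigma_v$ and $\rho_v$. Its intensity is $c_v=c_x/(\ell)_r$, where $(\ell)_r=\ell(\ell-1)\cdots(\ell-r+1)$. The empty frame has outputs $\sigma_\circ=\sigma_0^{\otimes\ell}$ and $\rho_\circ=\rho_0^{\otimes\ell}$. For every $\ell$,
\begin{align}
\sum_vc_vD(\sigma_v\|\sigma_\circ)=b(S),\qquad\sum_vc_vD(\rho_v\|\rho_\circ)=w(S).\label{eq:bw}
\end{align}
For small $t>0$, suppose Alice sends letter $v$ with probability $tc_v$, and the empty frame with the remaining probability. The average outputs are
\begin{align}
\sigma^{(t)}=\sigma_\circ+t\sum_vc_v(\sigma_v-\sigma_\circ),\qquad\rho^{(t)}=\rho_\circ+t\Theta_\ell,\qquad\Theta_\ell\triangleq\sum_vc_v(\rho_v-\rho_\circ).\label{eq:frame}
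\end{align}

\subsection{Lemmas}
The first lemma collects standard facts. For parts (a) and (b), compare \cite{gr}.

\begin{lem}\label{lem:eta}
Let $\omega,\omega'\succ0$ be states.
\begin{enumerate}[label=(\alph*)]
\item If $\omega\succeq c\,\omega'$ with $c>0$, then $\eta_\omega\leq\eta_{\omega'}/c$.
\item If $\omega+X$ is a state, then $D(\omega+X\|\omega)\leq\eta_\omega(X)$. As $X\to0$, $D(\omega+X\|\omega)=\frac12\eta_\omega(X)(1+O(\|X\|_\infty))$, with an implied constant that depends only on $\omega$.
\item We have $\eta_{\omega\otimes\omega'}(X\otimes\omega')=\eta_\omega(X)$ and $\eta_\omega(\Tr_2Y)\leq\eta_{\omega\otimes\omega'}(Y)$.
\item For nonempty $T\subseteq[\ell]$, let $X_T$ act on the systems in $T$ and have zero partial trace over each of them. Then $\eta_{\omega^{\otimes\ell}}\big(\sum_TX_T\otimes\omega^{\otimes T^c}\big)=\sum_T\eta_{\omega^{\otimes T}}(X_T)$.
\end{enumerate}
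\end{lem}

The second lemma says that, in a long frame, Willie is sensitive only to $\Delta(S)$.

\begin{lem}\label{lem:scatter}
For every signal set $S$, $\lim_{\ell\to\infty}\ell\,\eta_{\rho_\circ}(\Theta_\ell)=\eta(\Delta(S))$.
\end{lem}

Lemmas \ref{lem:eta} and \ref{lem:scatter} are proved in Appendix \ref{ap:eta}. The next two bounds are due to Hayashi \cite{hayashi07,hayashi15}. Their short proofs are recalled in Appendix \ref{ap:oneshot}.

\begin{lem}\label{lem:pack}
Let $\sigma_1,\ldots,\sigma_M$ be i.i.d.\ random states with mean $\mu$. There is a decoder such that $\E P_{\rm e}\leq4M^s\,\E\Tr[\sigma_1^{1-s}\mu^s]$ for all $s\in(0,1)$.
\end{lem}

\begin{lem}\label{lem:cover}
Let $\rho_1,\ldots,\rho_T$ be i.i.d.\ random states whose mean $\mu\succ0$ has $\nu$ distinct eigenvalues. For every state $\omega\succ0$ and every $s\in(0,1]$,
\begin{align*}
\E D\Big(\frac1T\sum_i\rho_i\Big\|\omega\Big)\leq D(\mu\|\omega)+\frac1s\Big(\frac\nu T\Big)^s\,\E\Tr[\rho_1^{1+s}\mu^{-s}].
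\end{align*}
\end{lem}

\section{Square Root Law}\label{sec:srl}
For an input class $\mc A$, define
\begin{align}
\mc R(\mc A)=\operatorname{closure}\bigcup_{S}\big\{(L,J)\in[0,\infty)^2:\ L\leq b(S),\ \ J\geq w(S)-b(S)\big\},\label{eq:region}
\end{align}
where the union is over the feasible signal sets in $\mc A$ of all lengths. We show that $\mc C(\mc A)=\mc R(\mc A)$.

\subsection{Achievability}
\begin{thm}[Achievability]\label{thm:ach}
Consider any channel, any input class $\mc A$, and a budget satisfying \eqref{eq:budget}. Let $S$ be a feasible signal set in $\mc A$. Let $0<R_M<b(S)$ and $R_K\geq0$ satisfy $R_M+R_K>w(S)$. Then there is $\zeta>0$ such that, for all large $n$, some code with codewords in $\mc A$ has
\begin{align*}
M=\lceil e^{R_Mu_n}\rceil,\qquad K=\lceil e^{R_Ku_n}\rceil,\qquad P_{\rm e}\leq e^{-\zeta u_n},\qquad D(\bar\rho^n\|\rho_0^{\otimes n})\leq\delta_n.
\end{align*}
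Consequently, $\mc R(\mc A)\subseteq\mc C(\mc A)$.
\end{thm}

In particular, if $b(S)>w(S)$, every throughput below $b(S)$ is achievable with $K=1$.

\begin{IEEEproof}
\textbf{Construction:} Choose $\theta\in(0,1)$ with $R_M<\theta b(S)$. By Lemma \ref{lem:scatter} and feasibility, we can fix $\ell$ so that
\begin{align*}
\theta_1\triangleq\tfrac12\theta^2\ell\,\eta_{\rho_\circ}(\Theta_\ell)<1.
\end{align*}
Put $N=\lfloor n/\ell\rfloor$ and $t=\theta\ell\sqrt{\delta_n/n}$. Then $t\to0$ and $Nt=(\theta+o(1))u_n$. Each codeword consists of $N$ frames followed by $n-N\ell$ innocent inputs. All frames of all codewords are drawn independently as in \eqref{eq:frame}. Every realization of a codeword belongs to $\mc A$. The trailing inputs affect neither the error probability nor the relative entropy, so we ignore them.

\textbf{Reliability analysis:} Apply Lemma \ref{lem:pack} for each key. The expectation factors over the frames, and $\Tr[\sigma_\circ^{1-s}(\sigma^{(t)})^s]\leq1$ by H\"older's inequality. Hence
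\begin{align}
\E P_{\rm e}\leq4M^s\exp\Big(-Nt\sum_vc_v\big(1-\Tr[\sigma_v^{1-s}(\sigma^{(t)})^s]\big)\Big).\label{eq:rel}
\end{align}
For fixed $s$, the sum converges as $n\to\infty$ to $f_B(s)=\sum_vc_v(1-\Tr[\sigma_v^{1-s}\sigma_\circ^s])$. By \eqref{eq:bw}, $f_B(s)/s\to b(S)$ as $s\downarrow0$. This also holds when $b(S)=\infty$, since then $f_B(0^+)>0$. Fix $s$ with $\theta f_B(s)>sR_M$. Then $\E P_{\rm e}\leq e^{-2\zeta u_n}$ for some $\zeta>0$ and all large $n$.

\textbf{Covertness analysis:} Apply Lemma \ref{lem:cover} with $T=MK$ and $\mu=(\rho^{(t)})^{\otimes N}$. Since $\ell$ is fixed, $\nu$ is at most polynomial in $n$. By Lemma \ref{lem:eta}(b),
\begin{align*}
ND(\rho^{(t)}\|\rho_\circ)=(\theta_1+o(1))\delta_n.
\end{align*}
The derivative of $\Tr[\rho_\circ^{1+s}(\rho^{(t)})^{-s}]$ at $t=0$ is $-s\Tr\Theta_\ell=0$. Each frame therefore contributes the factor $1+tf_W(s)+O(t^2)$ to the expectation in Lemma \ref{lem:cover}, where $f_W(s)=\sum_vc_v(\Tr[\rho_v^{1+s}\rho_\circ^{-s}]-1)$. Thus, for each fixed $s\in(0,1]$,
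\begin{align}
\E D(\bar\rho^n\|\rho_0^{\otimes n})\leq(\theta_1+o(1))\delta_n+n^{O(1)}(MK)^{-s}\,e^{Nt(f_W(s)+o(1))}.\label{eq:cov}
\end{align}
By \eqref{eq:bw}, $f_W(s)/s\to w(S)$ as $s\downarrow0$, so we can choose $s$ with $\theta f_W(s)<s(R_M+R_K)$. Since $u_n\in\omega(\log n)$, the last term of \eqref{eq:cov} then decays faster than any power of $n$. In particular, it is $o(\delta_n)$.

\textbf{Selection of a code:} By Markov's inequality, the relative entropy exceeds $\delta_n$ with probability at most $\theta_1+o(1)$, and $P_{\rm e}>e^{-\zeta u_n}$ with probability $o(1)$. For large $n$, some code avoids both events.

For the last assertion, suppose first that $b(S)>0$. Let $R_M$ increase to $b(S)$, with $R_K$ slightly larger than $\max\{w(S)-R_M,0\}$. This gives all pairs that $S$ contributes to \eqref{eq:region}. If $b(S)=0$, those pairs have $L=0$ and are achieved by silence.
\end{IEEEproof}

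\subsection{Converse}
The converse regards the codebook as one long signal set. The reduction of Willie's constraint to his average marginal is the one used in \cite{wwz,wang,source}, and it does not require product codewords.

\begin{thm}[Converse]\label{thm:conv}
For any channel, any input class $\mc A$, and a budget satisfying \eqref{eq:budget}, $\mc C(\mc A)\subseteq\mc R(\mc A)$. Moreover, whatever its key length, a reliable and covert sequence of codes in $\mc A$ satisfies $\limsup_n(\log M)/u_n\leq\sup_Sb(S)$, where $S$ ranges over the feasible signal sets in $\mc A$.
\end{thm}

\begin{IEEEproof}
Let $\epsilon_n\to0$ be the error probability, and let $\E$ denote the average over $(m,k)$. The Holevo information of an ensemble is at most its average relative entropy from any fixed state. Fano's inequality and the Holevo bound, conditioned on the key, therefore give
\begin{align}
(1-\epsilon_n)\log M-\log2\leq\E D\big(\sigma(\phi(m,k))\|\omega\big)\label{eq:fano}
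\end{align}
for every state $\omega$ on Bob's $n$ outputs. For $\omega=\sigma_0^{\otimes n}$, the right side is $b_n\triangleq\E D_B(\phi(m,k))$. At Willie's end,
\begin{align}
w_n\triangleq\E D_W(\phi(m,k))=\E D\big(\rho(\phi(m,k))\|\bar\rho^n\big)+D(\bar\rho^n\|\rho_0^{\otimes n})\leq\log(MK)+\delta_n.\label{eq:wn}
\end{align}
Let $\tilde\rho$ be the average of the $n$ marginals of $\bar\rho^n$. Subadditivity and concavity of entropy give $nD(\tilde\rho\|\rho_0)\leq\delta_n$. Since $\delta_n/n\to0$, Pinsker's inequality shows that $\tilde\rho\to\rho_0$. By Lemma \ref{lem:eta}(b), there are $\theta_n\in(0,1]$ with $\theta_n\to1$ and
\begin{align}
\theta_n^2\,\eta\big(n(\tilde\rho-\rho_0)\big)\leq2u_n^2.\label{eq:marg}
\end{align}
For $c>0$, let $S_n(c)$ consist of all the codewords, each with intensity $c/(MK)$. This signal set has $b=cb_n$, $w=cw_n$, and $\Delta=cn(\tilde\rho-\rho_0)$. By \eqref{eq:marg}, it is feasible when $c\leq\theta_n/u_n$. Taking $c=\theta_n/u_n$ and using \eqref{eq:fano} proves the second assertion.

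Now suppose that the codes achieve $(L,J)$. If $L=0$, the signal set $\{(1,\phi_0)\}$ shows that $(L,J)\in\mc R(\mc A)$. Otherwise, take $c_n=\min\{\theta_n/u_n,\,L/\log M\}$, so that $c_n\log M\to L$. By \eqref{eq:fano} and \eqref{eq:wn},
\begin{align*}
c_nb_n&\geq L-o(1),\\
c_n(w_n-b_n)&\leq c_n\big(\log K+\delta_n+\epsilon_n\log M+\log2\big)\leq J+o(1),
\end{align*}
where we used $\delta_n/u_n\to0$. Hence $(L,J)$ lies in the closure \eqref{eq:region}.
\end{IEEEproof}

\begin{cor}\label{cor:main}
For any channel, any input class $\mc A$, and a budget satisfying \eqref{eq:budget}, $\mc C(\mc A)=\mc R(\mc A)$ and
\begin{align}
\LS(\mc A)=\sup_{r\geq1}\ \sup_{\{(c_x,\phi_x)\}}\ \frac{\sum_xc_xD\big(\mc N_B^{\otimes r}(\phi_x)\|\sigma_0^{\otimes r}\big)}{\sqrt{\frac12\eta\big(\sum_xc_x\sum_{i=1}^r(\rho_i(\phi_x)-\rho_0)\big)}}.\label{eq:L}
\end{align}
The inner supremum is over the signal sets in $\mc A$ of length $r$, with the conventions $0/0=0$ and $b/0=\infty$ for $b>0$.
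\end{cor}
\begin{IEEEproof}
Combine the two theorems and rescale the intensities.
\end{IEEEproof}

\section{Gains from Correlated Inputs}\label{sec:gain}

\subsection{Entanglement Raises the Capacity and Replaces the Key}
\begin{thm}\label{thm:gain}
There is an absolute constant $C$ with the following property. For every $\Gamma>1$ there is a channel with a pure innocent state, $\sigma_0\succ0$, $\dim\mc H_B\leq e^{C\Gamma}$, and $0<\LS(\Asep)\leq\LS(\Aall)<\infty$, such that:
\begin{enumerate}[label=(\alph*)]
\item every $(L,J)\in\mc C(\Asep)$ satisfies $J\geq\Gamma L$;
\item the throughput $\Gamma\LS(\Asep)$ is achievable with $K=1$ and codewords in $\mc A_2$.
\end{enumerate}
\end{thm}

We use the following result of Aubrun, Szarek, and Werner \cite[Prop.~3 and the paragraph after it]{asw}. Its eigenvalue bound is due to Hayden and Winter \cite{hw}.

\begin{lem}[\cite{asw}]\label{lem:asw}
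There are absolute constants $c_1,C_1>0$ such that, for every large $d$, there are $a\leq C_1d^2$ and a channel $\Phi$ from $\mathbb C^a$ to $\mathbb C^d$ with two properties. First, $\|\Phi(\psi)-I/d\|_2\leq C_1/d$ for every state $\psi$. Second, $(\Phi\otimes\bar\Phi)(\Omega)$ has an eigenvalue of at least $c_1/d$, where $\bar\Phi$ is the complex conjugate channel and $\Omega$ is the standard maximally entangled state.
\end{lem}

Part (a) of the theorem requires comparing Bob and Willie on mixtures of product states of unbounded length. The comparison rests on the next lemma, which is proved in Appendix \ref{ap:sep}.

\begin{lem}[Contraction with separable side information]\label{lem:sep}
Let $\mc B$ be a channel from a system $A'$ to $\mathbb C^d$, let $\pi$ be the maximally mixed state of $A'$, and let $\beta>0$. Suppose that $\mc B(\pi)\succeq I/(2d)$ and that $d\,\|\mc B(\psi)-\mc B(\pi)\|_2^2\leq\beta$ for every state $\psi$. Then every separable state $\phi_{RA'}$ satisfies
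\begin{align*}
D\big(({\rm id}\otimes\mc B)(\phi_{RA'})\,\|\,\phi_R\otimes\mc B(\pi)\big)\leq8\beta\,D(\phi_{RA'}\|\phi_R\otimes\pi).
\end{align*}
\end{lem}

\begin{IEEEproof}[Proof (Theorem \ref{thm:gain})]
\textbf{Construction:} Let $d=\lfloor e^{C\Gamma}\rfloor$, where $C$ is a sufficiently large absolute constant, and take $\Phi$ from Lemma \ref{lem:asw}. Let $\mc H_{A'}=\mathbb C^a\oplus\mathbb C^a$, with maximally mixed state $\pi$. Define $\Psi(X)=\Phi(X_{11})+\bar\Phi(X_{22})$, where $X_{11}$ and $X_{22}$ are the diagonal blocks of $X$. Put
\begin{align*}
\beta=C_1^2/d,\qquad q_0=8\beta,\qquad q=(\Gamma+1)q_0,\qquad g=d^{-1/2}.
\end{align*}
For large $C$ we have $q,g<1/2$ and $q\log(2a)\leq1$.

Alice's space is $\mathbb C|0\rangle\oplus\mc H_{A'}$, and $\phi_0=|0\rangle\langle0|$. The channel acts in three steps.
\begin{enumerate}
\item It measures which summand the input occupies. On $|0\rangle$ it sets $f=0$ and prepares $A'$ in the state $\pi$. Otherwise it sets $f=1$ and keeps $A'$.
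\item With probability $1/2$ it applies $\Psi$ to $A'$ and gives the result to Bob. With probability $q$ it gives $A'$ to Willie instead. Otherwise it discards $A'$. When Bob is not served he receives $I/d$, and when Willie is not served he receives an erasure symbol.
\item It also gives Willie a flag bit in the state $I/2+fg\mathsf Z$.
\end{enumerate}
Bob thus sees $A'$ through $\mc B(X)=\frac12\Psi(X)+\frac12\Tr[X]\,I/d$, and Willie sees it through the erasure channel $\mc E_q$ with transmission probability $q$. The innocent outputs are $\sigma_0=\mc B(\pi)$ and $\rho_0=\mc E_q(\pi)\otimes I/2$. By Lemma \ref{lem:asw}, for all states $\psi$,
\begin{align}
\frac I{2d}\preceq\sigma_0\preceq\frac{1+C_1}d\,I,\qquad d\,\|\mc B(\psi)-\sigma_0\|_2^2\leq\beta.\label{eq:sig0}
\end{align}

\textbf{Capacity bounds:} For a signal set $S$, let $e(S)=\sum_xc_xe_x$, where $e_x$ is the expected number of uses with $f=1$ on input $\phi_x$. The partial trace of $\Delta(S)$ onto the flag is $e(S)g\mathsf Z$. Since $\eta_{I/2}(\mathsf Z)=4$, Lemma \ref{lem:eta}(c) shows that a feasible $S$ has $e(S)\leq1/(\sqrt2g)$.

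Given the set $T$ of uses with $f=1$, Bob receives a state on $T$ tensored with copies of $\sigma_0$. By \eqref{eq:sig0}, its relative entropy from his innocent state is at most $|T|\log(2d)$. If the input is separable, the state on $T$ is a mixture of products of states $\mc B(\psi)$. The bound then improves to $2\beta|T|$, because $D(\mc B(\psi)\|\sigma_0)\leq2\beta$ by Lemma \ref{lem:eta}(a,b) and \eqref{eq:sig0}. Convexity and Corollary \ref{cor:main} give $\LS(\Aall)<\infty$ and
\begin{align}
\LS(\Asep)\leq\sqrt2\,\beta/g.\label{eq:Lsep}
\end{align}

\textbf{Key analysis for separable codewords:} Let $\phi\in\Asep$ have length $r$, and let $\phi'$ be the state of the $r$ systems $A'$ after the first step. It is also a mixture of product states. Define
\begin{align*}
F(p)=D\big(\mc E_p^{\otimes r}(\phi')\,\|\,\mc E_p(\pi)^{\otimes r}\big)=\E D(\phi'_T\|\pi^{\otimes T}),
\end{align*}
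where $T$ contains each element of $[r]$ independently with probability $p$.

We claim that $D_B(\phi)\leq F(q_0)$. To see this, replace $\mc B$ by $\mc E_{q_0}$ one position at a time, in both arguments of the relative entropy. At a given position, let $R$ comprise the current outputs at all other positions, and let $\tau_R$ be their innocent state. The joint state $\omega_{RA'}$ is separable. For $\mc M\in\{\mc B,\mc E_{q_0}\}$,
\begin{align*}
D\big(({\rm id}\otimes\mc M)(\omega)\|\tau_R\otimes\mc M(\pi)\big)=D(\omega_R\|\tau_R)+D\big(({\rm id}\otimes\mc M)(\omega)\|\omega_R\otimes\mc M(\pi)\big).
\end{align*}
For $\mc M=\mc E_{q_0}$, the last term equals $q_0D(\omega_{RA'}\|\omega_R\otimes\pi)$. For $\mc M=\mc B$, it is at most this value by Lemma \ref{lem:sep}. No replacement decreases the relative entropy, which proves the claim.

Next, $F(q_0)\leq(q_0/q)F(q)$. Indeed, fix a set $T$ and form $T'$ by keeping each of its elements independently with probability $q_0/q$. With entropies evaluated in $\phi'$, the chain rule and strong subadditivity give
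\begin{align*}
D(\phi'_{T'}\|\pi^{\otimes T'})&=\sum_{i\in T'}\big(\log(2a)-H(A'_i|A'_{T'\cap[i-1]})\big)\\
&\leq\sum_{i\in T'}\big(\log(2a)-H(A'_i|A'_{T\cap[i-1]})\big).
\end{align*}
The last sum has mean $(q_0/q)D(\phi'_T\|\pi^{\otimes T})$, and averaging over $T$ gives the inequality.

Finally, discarding the flags shows that $F(q)\leq D_W(\phi)$. Altogether, $D_W(\phi)\geq(\Gamma+1)D_B(\phi)$. Every signal set in $\Asep$ therefore has $w-b\geq\Gamma b$, and (a) follows from Theorem \ref{thm:conv}.

\textbf{Analysis of entangled codewords:} Let $\phi^*$ be the state $\Omega$, shared between the first copy of $\mathbb C^a$ in one use and the second copy of $\mathbb C^a$ in another. Then $\sigma(\phi^*)\succeq\frac14(\Phi\otimes\bar\Phi)(\Omega)$. Some rank-one projector thus has probability $p\geq c_1/(4d)$ in $\sigma(\phi^*)$. By \eqref{eq:sig0}, its probability in $\sigma_0^{\otimes2}$ is $p_0\leq(1+C_1)^2/d^2$. For large $d$, data processing gives
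\begin{align}
D_B(\phi^*)\geq p\log\frac p{p_0}-p\geq\frac{c_1\log d}{8d}.\label{eq:DBstar}
\end{align}
In particular $\mc B$ is not constant, so $\LS(\Asep)>0$ by \eqref{eq:L}.

Each marginal of $\phi^*$ is maximally mixed on one copy of $\mathbb C^a$, and both uses have $f=1$. Hence
\begin{align*}
D_W(\phi^*)&=2q(1-q)\log2+2q^2\log(2a)+2D(I/2+g\mathsf Z\|I/2)\\
&\leq4q+8g^2\leq\frac{64C_1^2\Gamma+8}d.
\end{align*}
For large $C$, this is smaller than the right side of \eqref{eq:DBstar}.

The two marginals of $\phi^*$ add up to $2\pi$. So $S=\{(c,\phi^*)\}$ has $\Delta(S)=2cg\,\mc E_q(\pi)\otimes\mathsf Z$ and $\eta(\Delta(S))=16c^2g^2$. It is feasible for $c=1/(2\sqrt2g)$. With this choice, \eqref{eq:Lsep} and \eqref{eq:DBstar} give
\begin{align*}
\frac{b(S)}{\LS(\Asep)}\geq\frac{D_B(\phi^*)}{4\beta}\geq\frac{c_1\log d}{32C_1^2}>\Gamma
\end{align*}
for large $C$. Since also $b(S)>w(S)$, Theorem \ref{thm:ach} with $R_K=0$ proves (b).
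\end{IEEEproof}

\subsection{No Fixed Signal Length Suffices}
We regard a classical-quantum channel as a quantum channel that first measures its input in a fixed basis. A state on $j$ inputs then acts as a probability distribution on strings of length $j$.

\begin{thm}\label{thm:long}
For every $r\geq1$ there are $c>0$ and a classical-quantum channel with the following properties. Its inputs are $\{0,+1,-1\}$, with $0$ innocent. Bob receives a qubit and Willie receives two classical bits. The states $\sigma_0$ and $\rho_0$ are invertible, and $\rho_0$ is not a mixture of Willie's other two outputs. Every $(L,J)\in\mc C(\mc A_r)$ satisfies $J\geq cL$. However, a positive throughput is achievable with $K=1$ and codewords in $\Asep$.
\end{thm}

\begin{IEEEproof}
\textbf{Construction:} Let $\sigma_0={\rm diag}(4/5,1/5)$. The operator $\mathsf X^{\otimes j}$ connects each binary string to its complement. For a string of weight $i$, the two corresponding eigenvalues of $\sigma_0^{\otimes j}$ are $(2/5)^je^{\pm h_i}$, where $h_i=(j-2i)\log2$. By \eqref{eq:eta},
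\begin{align*}
\eta_{\sigma_0^{\otimes j}}(\mathsf X^{\otimes j})=5^j\gamma_j,\qquad\gamma_j\triangleq2^{-j}\sum_{i=0}^j\binom ji\frac{h_i}{\sinh h_i},
\end{align*}
where $h/\sinh h$ is read as $1$ at $h=0$. We have $\gamma_j<1$ for every $j\geq1$. For even $j$, the middle term gives $\gamma_j\geq1/(j+1)$. We can thus choose $z\in(0,1)$, and then an even $j^*$, so that
\begin{align}
\gamma_j<z^j\quad(1\leq j\leq r),\qquad\gamma_{j^*}>z^{j^*}.\label{eq:z}
\end{align}
For small $\varepsilon,g>0$, let input $x$ produce
\begin{align*}
\sigma_0+\varepsilon x\mathsf X\quad\text{at Bob},\qquad\Big(\frac I2+\varepsilon x\frac{\sqrt{5z}}2\mathsf Z\Big)\otimes\Big(\frac I2+g|x|\mathsf Z\Big)\quad\text{at Willie}.
\end{align*}
Willie's second bit ensures that $\rho_0$ is not a mixture of his other outputs.

\textbf{Comparison of the outputs:} Let $P$ be a distribution on strings of length $j\leq j^*$, and put $\mu_T=\E_P\prod_{i\in T}x_i$. Let $D_W'(P)$ be the relative entropy of Willie's first bits from their innocent state. It does not depend on $g$, and $D_W'(P)\leq D_W(P)$. Expanding the tensor products and applying Lemma \ref{lem:eta}(b,d) gives, uniformly in $P$,
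\begin{align*}
D_B(P)&=\Big(\frac12+O(\varepsilon)\Big)\sum_{T\neq\emptyset}\mu_T^2\,(5\varepsilon^2)^{|T|}\gamma_{|T|},\\
D_W'(P)&=\Big(\frac12+O(\varepsilon)\Big)\sum_{T\neq\emptyset}\mu_T^2\,(5\varepsilon^2)^{|T|}z^{|T|}.
\end{align*}
Let $P^*$ be uniform on the strings in $\{\pm1\}^{j^*}$ whose product is $1$. For $P^*$, the only nonempty $T$ with $\mu_T\neq0$ is $[j^*]$. By \eqref{eq:z}, we can fix $\varepsilon,c>0$ so small that
\begin{align*}
D_W'(P)\geq(1+c)D_B(P)\ \text{ for all $P$ of length at most $r$},\qquad D_W'(P^*)<D_B(P^*).
\end{align*}
Since $D_W(P^*)=D_W'(P^*)+j^*D(I/2+g\mathsf Z\|I/2)$, we can then fix $g$ with $D_W(P^*)<D_B(P^*)$.

Both $D_B$ and $D_W$ are additive over tensor products. Every signal set in $\mc A_r$ therefore has $w-b\geq cb$, and Theorem \ref{thm:conv} gives $J\geq cL$. On the other hand, $P^*$ with a small intensity is a feasible signal set in $\Asep$ with $b>w$. Theorem \ref{thm:ach} applies to it with $R_K=0$.
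\end{IEEEproof}

\section{Special Cases}\label{sec:special}

\subsection{Single-letter Formulas}
Let $L^{(1)}$ be the right side of \eqref{eq:L} restricted to $r=1$, with arbitrary input states.

\begin{cor}\label{cor:single}
For a budget satisfying \eqref{eq:budget}, the following hold.
\begin{enumerate}[label=(\alph*)]
\item For every channel, $\LS(\Asep)=L^{(1)}$.
\item If $\mc N_B$ is entanglement-breaking, then $\LS(\Aall)=L^{(1)}$.
\item Consider a finite alphabet $\{\phi_x\}$ with outputs $\sigma_x$ and $\rho_x$. Assume that $\supp\sigma_x\subseteq\supp\sigma_0$ for all $x$, and that $\rho_0$ is not a mixture of $\{\rho_x\}_{x\neq0}$. For a distribution $p$ on the non-innocent symbols, put
\begin{align*}
b_p=\frac{\sum_xp_xD(\sigma_x\|\sigma_0)}{\sqrt{\frac12\eta(\sum_xp_x\rho_x-\rho_0)}},\qquad w_p=\frac{\sum_xp_xD(\rho_x\|\rho_0)}{\sqrt{\frac12\eta(\sum_xp_x\rho_x-\rho_0)}}.
\end{align*}
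Then $\mc C(\mc A_{\rm det})$ consists of the nonnegative pairs with $L\leq\theta b_p$ and $J\geq\theta(w_p-b_p)$ for some $p$ and some $\theta\in[0,1]$. In particular, $\LS(\mc A_{\rm det})=\max_pb_p$. If this is positive, the least $J$ at capacity is the minimum of $\max\{w_p-b_p,0\}$ over the maximizers of $b_p$.
\end{enumerate}
\end{cor}

\begin{IEEEproof}
Replacing a product signal by its factors, each with the original intensity, changes none of $b$, $w$, and $\Delta$. So signal sets of length one suffice in (c). The non-mixture assumption makes the set of feasible intensity vectors $(c_x)_{x\neq0}$ compact, so the union in \eqref{eq:region} is already closed. This proves (c).

For (a), first split each separable signal into its product components. This preserves $\Delta$ and, by convexity, does not decrease $b$.

For (b), we argue as in \cite{shor}. The channel $\mc N_B$ is a measurement followed by a preparation. Given a signal $\phi$, let $\phi_{i|y}$ be the state of its $i$th system when this measurement, applied to the first $i-1$ systems, gives the outcomes $y$. Let $p_i(y)$ be the probability of these outcomes. With $\sigma=\sigma(\phi)$, the chain rule and data processing give
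\begin{align*}
D_B(\phi)=\sum_iD(\sigma_{[i]}\|\sigma_{[i-1]}\otimes\sigma_0)\leq\sum_i\sum_yp_i(y)D_B(\phi_{i|y}).
\end{align*}
Replacing $(c,\phi)$ by the signals $(c\,p_i(y),\phi_{i|y})$ thus preserves $\Delta$ and does not decrease $b$.
\end{IEEEproof}

\begin{rk}
Part (c) makes no assumption on the input statistics of the code. In \cite{source}, lengths are normalized by the relative entropy that the code attains, rather than by a budget. The proof of Theorem \ref{thm:conv} uses only $\delta_n\in o(n)$ and $u_n\to\infty$. Under these conditions it also applies with $\delta_n$ equal to the attained value.
\end{rk}

\subsection{The Square Root-log Law}
In this subsection $\phi_0=|0\rangle\langle0|$ is pure, and $Q=I-\phi_0$. We assume that, for some constant $C_0$,
\begin{align}
\Tr[Q\phi]\leq C_0\|\mc N_W(\phi)-\rho_0\|_1\qquad\text{for every state $\phi$ on one input}.\label{eq:sens}
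\end{align}
For a classical-quantum channel, \eqref{eq:sens} says exactly that $\rho_0$ is not a mixture of the non-innocent outputs.

Let $\Pi_0$ project onto $\supp\sigma_0$. For states $\phi$ on one input, define
\begin{align*}
\kappa(\phi)=\Tr[(I-\Pi_0)\mc N_B(\phi)],\qquad L_{\log}=\sup_{\phi\neq\phi_0}\frac{\kappa(\phi)}{\sqrt{\frac12\eta(\mc N_W(\phi)-\rho_0)}}.
\end{align*}
The operator $\mc N_B^\dagger(I-\Pi_0)$ lies between $0$ and $I$ and annihilates $|0\rangle$. Hence $\kappa(\phi)\leq\Tr[Q\phi]$, and $L_{\log}$ is finite by \eqref{eq:sens}. It is positive exactly when some output of Bob's channel leaves $\supp\sigma_0$.

\begin{thm}\label{thm:log}
Assume a pure innocent state, \eqref{eq:sens}, and a budget satisfying \eqref{eq:budget}. Every reliable and covert sequence of codes, with arbitrary codewords and key lengths, satisfies
\begin{align}
\limsup_{n\to\infty}\frac{\log M}{\frac12\sqrt{n\delta_n}\,\log(n/\delta_n)}\leq L_{\log}.\label{eq:log}
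\end{align}
For every $R\in(0,L_{\log})$, there is such a sequence for which the ratio tends to $R$, with $K=1$ and product codewords over a binary alphabet. If $L_{\log}=0$, then $\LS(\Aall)<\infty$.
\end{thm}

For $\delta_n=n^{-2\xi}$ with $0\leq\xi<1/2$, the optimal coefficient of $\sqrt{n\delta_n}\log n$ is therefore $(\frac12+\xi)L_{\log}$. The bounds in \cite{source}, which concern binary classical inputs, reach this value only for $\xi$ up to $1/6$.

The converse needs the following lemma, which is proved in Appendix \ref{ap:exc}.

\begin{lem}\label{lem:exc}
Let $\phi_0$ be pure, and let $\tau=\sigma_0+I-\Pi_0$. There is a constant $C_2$, depending only on $\mc N_B$ and $\phi_0$, such that, for every $n$ and every state $\phi$ on $n$ inputs,
\begin{align*}
D(\sigma(\phi)\|\tau^{\otimes n})\leq C_2\sum_{i=1}^n\Tr[Q\phi_{\{i\}}].
\end{align*}
\end{lem}

\begin{IEEEproof}[Proof (Theorem \ref{thm:log})]
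\textbf{Converse:} Put $a_n=\sqrt{\delta_n/n}$ and $\tau_n=\sigma_0+a_n(I-\Pi_0)$. Then $\log\tau_n=\log\tau+(\log a_n)(I-\Pi_0)$, and $n\log\Tr\tau_n\leq u_n\dim\mc H_B$. Let $\tilde\phi$ be the single-input marginal averaged over positions and codewords, so that $\mc N_W(\tilde\phi)=\tilde\rho$. Applying \eqref{eq:fano} with $\omega=(\tau_n/\Tr\tau_n)^{\otimes n}$, and then Lemma \ref{lem:exc}, gives
\begin{align*}
(1-\epsilon_n)\log M-\log2\leq n\kappa(\tilde\phi)\log\frac1{a_n}+C_2\,n\Tr[Q\tilde\phi]+u_n\dim\mc H_B.
\end{align*}
By \eqref{eq:marg}, $n\kappa(\tilde\phi)\leq(L_{\log}+o(1))u_n$. By \eqref{eq:marg} and \eqref{eq:sens}, $n\Tr[Q\tilde\phi]=O(u_n)$. Since $\log(1/a_n)=\frac12\log(n/\delta_n)\to\infty$, we obtain \eqref{eq:log}.

If $L_{\log}=0$, all of Bob's outputs are supported in $\supp\sigma_0$, and the left side of Lemma \ref{lem:exc} is $D_B(\phi)$. Applying \eqref{eq:sens} to the intensity-weighted average marginal of a signal set $S$ gives $b(S)\leq C_0C_2\|\Delta(S)\|_1$. This is bounded over feasible $S$, so $\LS(\Aall)<\infty$.

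\textbf{Achievability:} Choose $\phi\neq\phi_0$ and $\theta\in(0,1)$ with $R<\theta c\kappa$, where $\kappa=\kappa(\phi)$ and $c=(\frac12\eta(\mc N_W(\phi)-\rho_0))^{-1/2}$. Use the random code of Theorem \ref{thm:ach} with $S=\{(c,\phi)\}$, $\ell=1$, $t=\theta a_n$, $K=1$, and $M=\lceil a_n^{-Ru_n}\rceil$.

In \eqref{eq:rel}, take $s=\vartheta/\log(1/a_n)$ for a constant $\vartheta>0$. For large $n$, $\sigma^{(t)}\preceq2\Pi_0+ct(I-\Pi_0)$. Also, $(ct)^s\to e^{-\vartheta}$. Operator monotonicity of $x\mapsto x^s$ therefore gives
\begin{align*}
\Tr[\sigma(\phi)^{1-s}(\sigma^{(t)})^s]\leq1-\kappa(1-e^{-\vartheta})+o(1).
\end{align*}
Thus $\E P_{\rm e}\leq\exp\big(-u_n[\theta c\kappa(1-e^{-\vartheta})-\vartheta R-o(1)]\big)$, which tends to zero if $\vartheta$ is small. In \eqref{eq:cov}, take $s=1$. Here $\theta_1=\theta^2<1$, and the last term is $o(\delta_n)$ because $\log M\in\omega(u_n)$. Markov's inequality selects a code as before.
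\end{IEEEproof}

\section{Discussion}\label{sec:disc}
Corollary \ref{cor:main} shows that correlations within a signal cost nothing in covertness to leading order. They matter only through the quantities $b$ and $w$. On the scale $\sqrt{n\delta_n}$, Theorem \ref{thm:gain} shows that their effect can be arbitrarily large. Under the assumptions of Theorem \ref{thm:log}, they do not affect the coefficient of the logarithmic term.

Several questions remain. The region \eqref{eq:region} is regularized. Theorem \ref{thm:long} rules out truncating it at a length that depends only on the dimensions, and we give no algorithm for evaluating it. The channels of Theorem \ref{thm:gain} come from a random construction in large dimension, and we do not know the largest possible gain in a given dimension. When the assumptions of Theorem \ref{thm:log} fail, Corollary \ref{cor:main} still holds, but \eqref{eq:L} may be infinite, and we do not then determine the growth of $\log M$. Finally, we have not considered the trace-distance criterion or second-order terms.

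\appendices

\section{}\label{ap:eta}
\begin{IEEEproof}[Proof (Lemma \ref{lem:eta})]
The quantity $\Tr[XUXV]$ is increasing in each of $U,V\succeq0$. By \eqref{eq:J}, $\eta_\omega$ is therefore decreasing in $\omega$. Together with $\eta_{c\omega'}=\eta_{\omega'}/c$, this gives (a).

For (b), Taylor's formula gives $D(\omega+X\|\omega)=\int_0^1(1-t)\,\eta_{\omega+tX}(X)\,dt$. The first claim follows from (a) and $\omega+tX\succeq(1-t)\omega$. The second follows from (a) and $(1-\epsilon)\omega\preceq\omega+tX\preceq(1+\epsilon)\omega$, where $\epsilon=\|X\|_\infty\|\omega^{-1}\|_\infty$.

Differentiating $\log((\omega+tX)\otimes\omega')$ gives $\mc J_{\omega\otimes\omega'}(X\otimes\omega')=\mc J_\omega(X)\otimes I$. Hence
\begin{align}
\langle Y,X\otimes\omega'\rangle_{\omega\otimes\omega'}=\langle\Tr_2Y,X\rangle_\omega.\label{eq:adj}
\end{align}
Taking $Y=X\otimes\omega'$ gives the identity in (c). Taking $X=\Tr_2Y$ and using the Cauchy--Schwarz inequality gives the inequality in (c).

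For (d), let $T\neq T'$, and assume by symmetry that some $i$ lies in $T'\setminus T$. The $T$ term has the factor $\omega$ at position $i$, and the $T'$ term has zero partial trace there. By \eqref{eq:adj}, the two terms are orthogonal. Their norms are given by (c).
\end{IEEEproof}

\begin{IEEEproof}[Proof (Lemma \ref{lem:scatter})]
We use the operator form of the Hoeffding decomposition. Let $\mc T(X)=X-\Tr[X]\rho_0$. Writing the identity map at each position as $\mc T+\rho_0\Tr$ gives
\begin{align*}
\rho_v-\rho_\circ=\sum_{\emptyset\neq T\subseteq[\ell]}\mc T^{\otimes T}\big((\rho_v)_T\big)\otimes\rho_0^{\otimes T^c}.
\end{align*}
Since $\mc T(\rho_0)=0$, the $T$ term for $v=(x,\iota)$ vanishes unless $T\subseteq\iota([r])$.

Fix $T=\{t_1<\cdots<t_j\}$ and distinct $i_1,\ldots,i_j\in[r]$. The fraction of injections with $\iota(i_1)=t_1,\ldots,\iota(i_j)=t_j$ is $1/(\ell)_j$. The $T$ term of $\Theta_\ell$ is therefore $\Delta_j\otimes\rho_0^{\otimes T^c}/(\ell)_j$, where
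\begin{align*}
\Delta_j=\sum_xc_x\sum_{i_1,\ldots,i_j\ {\rm distinct}}\mc T^{\otimes j}\big(\rho_{i_1\ldots i_j}(\phi_x)\big)
\end{align*}
and $\rho_{i_1\ldots i_j}(\phi_x)$ is the marginal of $\rho(\phi_x)$ on these systems, in this order. The operator $\Delta_j$ does not depend on $\ell$, and $\Delta_1=\Delta(S)$. By Lemma \ref{lem:eta}(d),
\begin{align*}
\eta_{\rho_\circ}(\Theta_\ell)=\sum_{j=1}^r\binom\ell j\frac{\eta_{\rho_0^{\otimes j}}(\Delta_j)}{((\ell)_j)^2}=\frac{\eta(\Delta(S))}\ell+O(\ell^{-2}).
\end{align*}
\end{IEEEproof}

\section{}\label{ap:oneshot}
\begin{IEEEproof}[Proof (Lemma \ref{lem:pack})]
Let $P_m$ project onto the positive eigenspace of $\sigma_m-M\mu$, and let $\{\Lambda_m\}$ be the square root measurement built from these projectors. The Hayashi--Nagaoka inequality \cite{hn} states that $I-\Lambda_m\preceq2(I-P_m)+4\sum_{m'\neq m}P_{m'}$. By independence,
\begin{align*}
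\E P_{\rm e}\leq4\,\E\big(\Tr[\sigma_1(I-P_1)]+\Tr[M\mu P_1]\big)=2\,\E\Tr\big[\sigma_1+M\mu-|\sigma_1-M\mu|\big].
\end{align*}
Now use the inequality $\frac12\Tr[U+V-|U-V|]\leq\Tr[U^{1-s}V^s]$, valid for $U,V\succeq0$ \cite{audenaert}.
\end{IEEEproof}

\begin{IEEEproof}[Proof (Lemma \ref{lem:cover})]
Let $\bar\rho=\frac1T\sum_i\rho_i$. Since $\E\bar\rho=\mu$, we have $\E D(\bar\rho\|\omega)=D(\mu\|\omega)+\E D(\bar\rho\|\mu)$. Let $\rho_1'$ be the pinching of $\rho_1$ by the eigenspaces of $\mu$, so that $\rho_1\preceq\nu\rho_1'$. Symmetry, followed by operator concavity and monotonicity of the logarithm, gives
\begin{align*}
\E D(\bar\rho\|\mu)=\E\Tr[\rho_1(\log\bar\rho-\log\mu)]&\leq\E\Tr\big[\rho_1\big(\log(\mu+\nu\rho_1'/T)-\log\mu\big)\big]\\
&=\E\Tr\big[\rho_1'\log(I+\nu\rho_1'\mu^{-1}/T)\big].
\end{align*}
Apply $\log(1+x)\leq x^s/s$. Finally, $\Tr[(\rho_1')^{1+s}\mu^{-s}]\leq\Tr[\rho_1^{1+s}\mu^{-s}]$. This holds because $x^{1+s}$ is operator convex and the pinching is an average of conjugations by unitaries that commute with $\mu$.
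\end{IEEEproof}

\section{}\label{ap:sep}
We use Stahl's theorem \cite{stahl}, formerly the Bessis--Moussa--Villani conjecture: if $U$ is Hermitian and $V\succeq0$, there is a positive measure $\mu$ on $[0,\infty)$ such that $\Tr e^{U-tV}=\int e^{-tx}\,d\mu(x)$ for all $t\geq0$.

\begin{IEEEproof}[Proof (Lemma \ref{lem:sep})]
We bound the left side from above by a quadratic form $\chi$. We then use separability to build a bounded observable, which bounds the right side from below in terms of the same $\chi$.

Restrict $R$ to the support of $\phi_R$, and put $\sigma_0=\mc B(\pi)$. Write $\phi_{RA'}=\sum_yU_y\otimes\psi_y$, a finite sum with $U_y\succeq0$ and states $\psi_y$. Define
\begin{align*}
V_y=\mc J_{\phi_R}(U_y),\qquad P(y,y')=\Tr[U_yV_{y'}],\qquad Y_y=\mc B(\psi_y)-\sigma_0.
\end{align*}
By \eqref{eq:J}, $V_y\succeq0$ and $\sum_yV_y=\mc J_{\phi_R}(\phi_R)=I$. The matrix $P$ is the Gram matrix of the $U_y$ for $\langle\cdot,\cdot\rangle_{\phi_R}$, so it is real, symmetric, and positive semidefinite.

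\textbf{Upper bound:} The difference $({\rm id}\otimes\mc B)(\phi_{RA'})-\phi_R\otimes\sigma_0$ equals $X=\sum_yU_y\otimes Y_y$. Since $\phi_R\otimes\sigma_0\succeq\frac12\phi_R\otimes I/d$, Lemma \ref{lem:eta}(a,b) gives
\begin{align}
D\big(({\rm id}\otimes\mc B)(\phi_{RA'})\|\phi_R\otimes\sigma_0\big)\leq2\eta_{\phi_R\otimes I/d}(X)=2\chi,\qquad\chi\triangleq d\sum_{y,y'}P(y,y')\Tr[Y_yY_{y'}].\label{eq:chi}
\end{align}

\textbf{The observable:} For Hermitian $Y$, let $h(Y)=d\,(\mc B^\dagger(Y)-\Tr[\sigma_0Y]I)$. For every state $\psi$, $\Tr[\psi h(Y)]=d\Tr[(\mc B(\psi)-\sigma_0)Y]$. Therefore
\begin{align}
\Tr[\pi h(Y)]=0,\qquad\|h(Y)\|_\infty^2\leq\beta d\,\|Y\|_2^2.\label{eq:h}
\end{align}
In particular, $\|h(Y_y)\|_\infty\leq\beta$. Put $\Xi=\sum_yV_y\otimes h(Y_y)$ and $\omega=\phi_R\otimes\pi$. Since the $V_y$ are positive and sum to $I$, we have $\Xi\preceq\beta I$. Direct substitution gives $\Tr[\omega\Xi]=0$ and $\Tr[\phi_{RA'}\Xi]=\chi$.

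Let $f(t)=\Tr e^{\log\omega+t\Xi}$, so that $f(0)=1$ and $f'(0)=0$. The inverse of $\mc J_{\phi_R}$ is $V\mapsto\int_0^1\phi_R^sV\phi_R^{1-s}ds$, and $\pi$ is a multiple of the identity. Hence
\begin{align*}
f''(0)=\int_0^1\Tr[\omega^s\Xi\omega^{1-s}\Xi]\,ds=\sum_{y,y'}P(y,y')\Tr[\pi\,h(Y_y)h(Y_{y'})].
\end{align*}
Write $P(y,y')=\sum_j\alpha_j(y)\alpha_j(y')$ with real $\alpha_j$, and put $Z_j=\sum_y\alpha_j(y)Y_y$. Linearity of $h$ and \eqref{eq:h} give
\begin{align*}
f''(0)=\sum_j\Tr[\pi\,h(Z_j)^2]\leq\beta d\sum_j\|Z_j\|_2^2=\beta\chi.
\end{align*}

\textbf{Lower bound:} Apply Stahl's theorem with $U=\log\omega$ and $V=\beta I-\Xi$. It gives a random variable $\xi\leq\beta$ with $f(t)=\E e^{t\xi}$ for $t\geq0$. Differentiating and letting $t\downarrow0$ shows that $\E\xi=0$ and $\E\xi^2=f''(0)$. Since $e^x\leq1+x+x^2$ for $x\leq1$, we get $f(t)\leq1+t^2\beta\chi$ for $0\leq t\leq1/\beta$. The Gibbs variational inequality at $t=1/(2\beta)$ now yields
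\begin{align*}
D(\phi_{RA'}\|\omega)\geq t\Tr[\phi_{RA'}\Xi]-\log f(t)\geq t\chi-t^2\beta\chi=\frac\chi{4\beta}.
\end{align*}
Combining this with \eqref{eq:chi} proves the lemma.
\end{IEEEproof}

\section{}\label{ap:exc}
\begin{IEEEproof}[Proof (Lemma \ref{lem:exc})]
Give Bob's operators the inner product $(X,Y)=\Tr[X^\dagger\tau^{-1/2}Y\tau^{-1/2}]$, and write $\|\cdot\|_\tau$ for its norm and for the norms of its tensor powers. Relative entropy is at most the sandwiched R\'enyi divergence of order two \cite{mdsft}. That is, $D(\sigma\|\tau^{\otimes n})\leq2\log\|\sigma\|_\tau$ for every state $\sigma$. This does not require $\tau$ to be normalized, since rescaling $\tau$ shifts both sides equally.

\textbf{Factorization:} Let $F=\mc N_B^\dagger(\Pi_0)$. Since $0\preceq F\preceq I$ and $\langle0|F|0\rangle=1$, we have $F=\phi_0+QFQ$. Also, $(\sigma_0,Y)=\Tr[\Pi_0Y]$, so $\|\sigma_0\|_\tau=1$. The map $\mc N^\perp(X)=\mc N_B(X)-\Tr[FX]\sigma_0$ thus vanishes on $\phi_0$ and has range orthogonal to $\sigma_0$.

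Let $G_z=\phi_0+zQ$. Choose $z\in(0,1]$ so that $z\|\mc N^\perp(X)\|_\tau\leq\|X\|_2$ for all $X$, and put $\lambda=z/\sqrt2$. Define
\begin{align*}
\mc U(X)&=\langle0|X|0\rangle\,\sigma_0+\mc N^\perp(G_zXG_z),\\
\mc V(X)&=G_{1/\sqrt2}\,X\,G_{1/\sqrt2}+\lambda^2\Tr[QFQX]\,\phi_0.
\end{align*}
Conjugation by $G_z$ multiplies every matrix entry except $\langle0|X|0\rangle$ by $z$ or $z^2$. Since the two terms of $\mc U(X)$ are orthogonal, $\|\mc U(X)\|_\tau\leq\|X\|_2$. Tensor powers of a contraction between Hilbert spaces are contractions, so the same holds for $\mc U^{\otimes n}$. The map $\mc V$ is completely positive, and it does not increase the trace because $\frac12+\lambda^2\leq1$. Substitution gives
\begin{align*}
\mc U(\mc V(X))=\Tr[FG_\lambda XG_\lambda]\,\sigma_0+\mc N^\perp(G_\lambda XG_\lambda)=\mc N_B(G_\lambda XG_\lambda).
\end{align*}

\textbf{Inputs of bounded weight:} Call $\sum_iQ_i$ the weight operator, where $Q_i$ is $Q$ acting on the $i$th input. Suppose that $\phi$ is supported on weights at most $h$. Then $X=(G_\lambda^{-1})^{\otimes n}\phi\,(G_\lambda^{-1})^{\otimes n}$ is positive and has trace at most $\lambda^{-2h}$. Hence
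\begin{align*}
\|\sigma(\phi)\|_\tau=\|\mc U^{\otimes n}(\mc V^{\otimes n}(X))\|_\tau\leq\|\mc V^{\otimes n}(X)\|_2\leq\Tr X\leq\lambda^{-2h}.
\end{align*}
It follows that $D(\sigma(\phi)\|\tau^{\otimes n})\leq C_2h$, with $C_2=4\log(1/\lambda)$.

\textbf{General inputs:} Let $\phi$ have mean weight $h$, and fix $\epsilon>0$. Project $\phi^{\otimes j}$ onto the weights at most $j(h+\epsilon)$, and normalize to obtain $\phi^{(j)}$. By the law of large numbers and the gentle measurement lemma, $\|\phi^{(j)}-\phi^{\otimes j}\|_1\to0$ as $j\to\infty$ with $n$ fixed. Fannes' inequality and $\|\log\tau^{\otimes nj}\|_\infty=O(j)$ then give
\begin{align*}
jD(\sigma(\phi)\|\tau^{\otimes n})=D\big(\sigma(\phi^{(j)})\|\tau^{\otimes nj}\big)+o(j)\leq C_2\,j(h+\epsilon)+o(j).
\end{align*}
Divide by $j$, let $j\to\infty$, and then let $\epsilon\downarrow0$.
\end{IEEEproof}

\begin{thebibliography}{99}
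\bibitem{bgt} B.~A. Bash, D.~Goeckel, and D.~Towsley, ``Limits of reliable communication with low probability of detection on AWGN channels,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, 2013.
\bibitem{bloch} M.~R. Bloch, ``Covert communication over noisy channels: A resolvability perspective,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{wwz} L.~Wang, G.~W. Wornell, and L.~Zheng, ``Fundamental limits of communication with low probability of detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{bsw} A.~Bounhar, M.~Sarkiss, and M.~Wigger, ``Whispering secrets in a crowd: Leveraging non-covert users for covert communications,'' arXiv:2408.12962.
\bibitem{source} M.~S. Bullock, A.~Sheikholeslami, M.~Tahmasbi, R.~C. Macdonald, S.~Guha, and B.~A. Bash, ``Fundamental limits of covert communication over classical-quantum channels,'' arXiv:1601.06826.
\bibitem{wang} L.~Wang, ``Optimal throughput for covert communication over a classical-quantum channel,'' arXiv:1603.05823.
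\bibitem{gbb} C.~N. Gagatsos, M.~S. Bullock, and B.~A. Bash, ``Covert capacity of bosonic channels,'' arXiv:2002.06733.
\bibitem{zbp} E.~Zlotnick, B.~A. Bash, and U.~Pereg, ``Entanglement-assisted covert communication via qubit depolarizing channels,'' arXiv:2305.05477.
\bibitem{abrb} E.~J.~D. Anderson, M.~S. Bullock, F.~Rozpedek, and B.~A. Bash, ``Achievability of covert quantum communication,'' arXiv:2501.13103.
\bibitem{kbp} O.~Kimelfeld, B.~A. Bash, and U.~Pereg, ``Covert entanglement generation and secrecy,'' arXiv:2503.21002.
\bibitem{zwa} H.~ZivariFard, X.~Wang, and A.~Ashikhmin, ``From classical to quantum channels: Achieving positive covert rates,'' arXiv:2609.36162.
\bibitem{ppm} M.~R. Bloch and S.~Guha, ``Optimal covert communications using pulse-position modulation,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2017.
\bibitem{dpw} D.~Ding, D.~S. Pavlichin, and M.~M. Wilde, ``Quantum channel capacities per unit cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
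\bibitem{hastings} M.~B. Hastings, ``Superadditivity of communication capacity using entangled inputs,'' \emph{Nature Physics}, vol.~5, 2009.
\bibitem{asw} G.~Aubrun, S.~Szarek, and E.~Werner, ``Hastings's additivity counterexample via Dvoretzky's theorem,'' \emph{Commun. Math. Phys.}, vol.~305, 2011; arXiv:1003.4925.
\bibitem{jwang} J.~Wang, ``Unbounded Holevo additivity gaps in finite dimensions,'' arXiv:2609.18222.
\bibitem{samorodnitsky} A.~Samorodnitsky, ``On the entropy of a noisy function,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{pw} Y.~Polyanskiy and Y.~Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' in \emph{Convexity and Concentration}. Springer, 2017.
\bibitem{hrs} C.~Hirche, C.~Rouz\'e, and D.~Stilck Fran\c{c}a, ``On contraction coefficients, partial orders and approximation of capacities for quantum channels,'' \emph{Quantum}, vol.~6, 2022.
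\bibitem{tbr} A.~Tikku, M.~Berta, and J.~M. Renes, ``Non-additivity in classical-quantum wiretap channels,'' arXiv:2002.06580.
\bibitem{hs} M.~Hayashi and F.~Salek, ``From symmetry to secrecy: Covariant classical--quantum wiretap channels,'' arXiv:2610.03580.
\bibitem{cubitt} T.~Cubitt, D.~Elkouss, W.~Matthews, M.~Ozols, D.~P\'erez-Garc\'ia, and S.~Strelchuk, ``Unbounded number of channel uses are required to see quantum capacity,'' arXiv:1408.5115.
\bibitem{es} D.~Elkouss and S.~Strelchuk, ``Superadditivity of private information for any number of uses of the channel,'' arXiv:1502.05326.
\bibitem{gr} L.~Gao and C.~Rouz\'e, ``Complete entropic inequalities for quantum Markov chains,'' \emph{Arch. Ration. Mech. Anal.}, vol.~245, 2022.
\bibitem{hayashi07} M.~Hayashi, ``Error exponent in asymmetric quantum hypothesis testing and its application to classical-quantum channel coding,'' \emph{Phys. Rev. A}, vol.~76, 2007.
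\bibitem{hayashi15} M.~Hayashi, ``Quantum wiretap channel with non-uniform random number and its exponent and equivocation rate of leaked information,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
\bibitem{hw} P.~Hayden and A.~Winter, ``Counterexamples to the maximal $p$-norm multiplicativity conjecture for all $p>1$,'' \emph{Commun. Math. Phys.}, vol.~284, 2008.
\bibitem{shor} P.~W. Shor, ``Additivity of the classical capacity of entanglement-breaking quantum channels,'' \emph{J. Math. Phys.}, vol.~43, 2002.
\bibitem{hn} M.~Hayashi and H.~Nagaoka, ``General formulas for capacity of classical-quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.
\bibitem{audenaert} K.~M.~R. Audenaert \emph{et al.}, ``Discriminating states: The quantum Chernoff bound,'' \emph{Phys. Rev. Lett.}, vol.~98, 2007.
\bibitem{stahl} H.~R. Stahl, ``Proof of the BMV conjecture,'' \emph{Acta Math.}, vol.~211, 2013.
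\bibitem{mdsft} M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr, and M.~Tomamichel, ``On quantum R\'enyi entropies: A new generalization and some properties,'' \emph{J. Math. Phys.}, vol.~54, 2013.
\end{thebibliography}
\end{document}
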